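\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fs}{f_\star}
\newcommand{\xs}{x_\star}

\title{Strongly Convex Quadratics and Linear Systems in General Norms:\\ Euclidean Oracle Complexity by Randomization, up to Logarithms}
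\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quadratic minimization and linear systems whose conditioning is known only in arbitrary norms on $\R^n$. On a quadratic that is $L$-smooth and $\mu$-strongly convex in a given norm, Broximal Gradient Descent reduces the gap by a factor $\varepsilon$ with $O(\kappa\log(1/\varepsilon))$ gradients, where $\kappa=L/\mu$. We give a randomized method that, knowing $L$ and $\mu$, needs $O(\sqrt\kappa\,[\log^7(en/\delta)+\log(1/\varepsilon)])$ gradients and fails with probability at most $\delta$. This holds for every norm and every closed convex feasible set. Randomization is necessary: for some norms in dimension polynomial in $\kappa$, deterministic methods need $\Omega(\kappa)$ gradients to halve the gap. The upper bound follows from a theorem on general invertible matrices. Suppose that known bounds on $A$ and $A^{-1}$ give $A$ condition number at most $\chi$ between two arbitrary normed spaces. Then $O(\chi\log^7(en/\delta))$ products with $A$ and $A^\top$ yield, with probability $1-\delta$, explicit preconditioners that make its Euclidean condition number $O(\chi)$. The accelerated bound extends to objectives with a Lipschitz Hessian, with an initial cost that depends on the Lipschitz constant and the initial gap. Only oracle calls are counted, arithmetic is exact, and the absolute constants are large.
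\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\norm\cdot$ be any norm on $\R^n$ and $C\subseteq\R^n$ a nonempty closed convex set. We consider
\begin{equation}\label{eq:problem}
\min_{x\in C}f(x),\qquad\text{where}\quad \mu\norm h^2\le\ip{\nabla^2f(x)h}h\le L\norm h^2 .
\end{equation}
The norm, the set and the constants $0<\mu\le L$ are known, while $f$ is accessed through gradients. We write $\kappa:=L/\mu$. Our main case is a quadratic $f$, for which a gradient call amounts to a product with the unknown Hessian $H$.

Richt\'arik and Qian \cite[Section~3.2]{RQ} prove that Broximal Gradient Descent (BroxGD) solves \eqref{eq:problem} with contraction factor $1-1/\kappa$ for $\kappa\ge2$, whatever the norm. Thus the rate of gradient descent survives the passage to general norms. In the Euclidean norm, however, the best rate is governed by $\sqrt\kappa$.

\paragraph{The question} Does the accelerated rate also survive in every norm? The two standard approaches do not give it. Restarting Nesterov's method \cite{Nesterov} costs $O(\sqrt{\kappa\Theta})$ gradients per halving of the gap, where $\Theta$ is the range of a $1$-strongly convex function on the unit ball; in $\ell_\infty^n$ one has $\Theta\ge n/2$. Replacing the norm by the closest Euclidean norm guarantees only the condition number $\kappa^2$, and acceleration then returns the rate of BroxGD.

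The same question arises for a nonsymmetric system $Ax=b$. Conjugate gradients on the normal equations use a number of products proportional to the Euclidean condition number. Does a bound on $\norm A_{X\to Y}\norm{A^{-1}}_{Y\to X}$, for arbitrary normed spaces $X$ and $Y$, serve equally well?

For quadratics and for linear systems, the answer is yes up to logarithmic factors in the dimension, provided that the method is randomized. We learn coordinates adapted to the unknown matrix. Each round draws a Gaussian vector $z$ concentrated on the singular directions that are currently too large or too small. It then updates a change of coordinates $S$ by
\[
S\leftarrow\exp\bigl(\eta\,(I-2\nabla p(z))\bigr)S ,
\]
where $p$ is the proximal map of a random multiple of the squared norm and $\eta$ is a small step. The bad directions may span a subspace of very high dimension. The main point of the analysis is that the Jacobian at one random vector acts, in expectation, on all of them.

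\paragraph{Contributions} Table~\ref{tab:glance} summarizes the results.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \emph{Preconditioning between any two norms.} Let $A$ be square, with $\alpha\norm x_X\le\norm{Ax}_Y\le\beta\norm x_X$ for known $\alpha,\beta$, and put $\chi:=\beta/\alpha$. With probability $1-\delta$, $O(\chi\log^7(en/\delta))$ products give explicit matrices $S_1,S_2$ such that $S_2AS_1^{-1}$ has Euclidean condition number $O(\chi)$. The loss in the condition number is an absolute constant, and neither norm needs to be close to Euclidean.
\item \emph{Acceleration in every norm.} For quadratic $f$, problem \eqref{eq:problem} is solved at the accelerated rate after an initial $O(\sqrt\kappa\log^7(en/\delta))$ gradients. If the Hessian is Lipschitz, this initial cost is paid a number of times that does not depend on the target accuracy.
\item \emph{Necessity of randomization.} For some norms in dimension polynomial in $\kappa$, deterministic methods need $\Omega(\kappa)$ gradients to halve the gap of a quadratic. Together with (ii), this is a nearly quadratic separation between deterministic and randomized methods that use an exact gradient oracle.
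\end{enumerate}
The exponent $1/2$ in (ii) cannot be lowered, since it is already optimal for randomized methods in the Euclidean norm \cite{BHSW,Shamir}.

\begin{table}[t]
\caption{Oracle calls in general norms. Here $\ell:=\log(en/\delta)$, $\varepsilon$ is a relative accuracy, $\delta$ is the failure probability, and $P$ is defined in \eqref{eq:P}. All constants are absolute.}\label{tab:glance}
\centering\footnotesize
\begin{tabular}{@{}>{\raggedright}p{.22\textwidth}>{\raggedright}p{.31\textwidth}l>{\raggedright\arraybackslash}p{.28\textwidth}@{}}
\toprule
Setting & Guarantee & Result & Closest earlier result\\
\midrule
invertible $A$, any two norms & Euclidean condition number $O(\chi)$ from $O(\chi\ell^7)$ products & Thm.~\ref{thm:main} & preconditioners of prescribed structure \cite{JLMSST}\\
\midrule
\quad + solving $Ax=b$ & $O(\chi[\ell^7+\log\frac1\varepsilon])$ & Cor.~\ref{cor:solve} & dependence $\chi^2$ for certain $\ell_p$ norms \cite{Sherman}\\
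\midrule
quadratic, any norm & $O(\sqrt\kappa[\ell^7+\log\frac1\varepsilon])$ & Thm.~\ref{thm:opt} & $O(\kappa\log\frac1\varepsilon)$ \cite{RQ}; $O(\sqrt{\kappa\Theta}\log\frac1\varepsilon)$ \cite{Nesterov}\\
\midrule
Lipschitz Hessian, any norm & $O(\sqrt\kappa[P(\ell+\log P)^7+\log\frac1\varepsilon])$ & Thm.~\ref{thm:opt} & the same two bounds\\
\midrule
quadratic, deterministic methods, some norms & $\Omega(\kappa)$ to halve the gap & Prop.~\ref{prop:det} & Euclidean: $\Omega(\sqrt\kappa)$ \cite{NY}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work} Guzm\'an and Nemirovski \cite{GN} show that smooth convex minimization over high-dimensional cubes and spectral-norm balls cannot be accelerated. Their instances are neither quadratic nor strongly convex. Diakonikolas and Guzm\'an \cite{DG} obtain square-root dependence in general norms when the strong convexity belongs to an explicitly given regularizer, whereas in \eqref{eq:problem} it belongs to the unknown function. They also point out that $\kappa$ must grow with the dimension in $\ell_p$ for $p\ne2$. No such restriction applies to $\chi$ in (i). Mart\'inez-Rubio and Orabona \cite{MO} compete with the best of finitely many geometries, each supplied with a strongly convex regularizer.

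Sherman \cite{Sherman} studies condition numbers between normed spaces and builds solvers for $\ell_p$ norms by residual refinement. Diagonal scalings are computed from random products in \cite{BM,DB}, and Jambulapati et~al.~\cite{JLMSST} search for the best preconditioner in a given structured family. Here no family is given, and the preconditioner is built from the norms.

Several ingredients of the proof are classical. Lemma~\ref{lem:add} is a form of the quasi-linearity of the maps that appear in twisted sums and in commutator theorems for interpolation spaces \cite{KP,JRW}. Measuring a nonlinear map by its Jacobian at a Gaussian point is Stein's idea \cite{Stein}. Our potential is in the style of matrix multiplicative weights \cite{AK}. Minimizing over balls on which the Hessian is stable follows Carmon et~al.~\cite{Carmon}. The lower bound uses the resisting oracle of Nemirovski and Yudin \cite{NY} and a norm reminiscent of the James tree space \cite{James}.

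\paragraph{Organization} Section~\ref{sec:onestep} proves the inequalities behind one update. Section~\ref{sec:linear} states the algorithm and treats linear systems. Section~\ref{sec:opt} treats problem \eqref{eq:problem} and deterministic methods, and Section~\ref{sec:concl} concludes.

\section{One step: the logarithmic scale of a norm and its Jacobian}\label{sec:onestep}

We write $|\cdot|$ for the Euclidean norm on $\R^n$ and $\norm\cdot_2$ for the spectral norm of a matrix. Logarithms are natural. We use Gaussian integration by parts and the Gaussian Poincar\'e inequality: if $x\sim\cN(0,\rho)$ with $\rho\succ0$ and $g:\R^n\to\R$ is Lipschitz, then
\begin{equation}\label{eq:gauss}
\E[x\,g(x)]=\rho\,\E\nabla g(x),\qquad \Var g(x)\le\E\ip{\rho\nabla g(x)}{\nabla g(x)} .
\end{equation}

For a norm $\nu$ with dual norm $\nu^*$, and for $s\in\R$, define
\begin{equation}\label{eq:env}
F_s^\nu(x):=\min_w\bigl\{|x-w|^2+e^s\nu(w)^2\bigr\}\in[0,|x|^2].
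\end{equation}
Let $p_s^\nu(x)$ be the minimizer and $r_s^\nu(x):=x-p_s^\nu(x)$. We omit $\nu$ when it is fixed.

The proximal map $p_s$ is odd, $1$-Lipschitz, and the gradient of a convex function \cite{Moreau}. Hence its Jacobian exists almost everywhere and is symmetric, with $0\preceq\nabla p_s\preceq I$. The function $F_s$ is convex with gradient $2r_s$, and $|r_s(x)|\le|x|$. The optimality condition for \eqref{eq:env} is $r_s\in\frac12e^s\partial\nu^2(p_s)$, so $\ip{r_s}{p_s}=e^s\nu(p_s)^2$. Together with Danskin's theorem, it gives
\begin{equation}\label{eq:prox}
\nu^*(r_s(x))=e^s\nu(p_s(x)),\qquad \ip x{r_s(x)}=F_s(x),\qquad \frac{d}{ds}F_s(x)=e^s\nu(p_s(x))^2 .
\end{equation}

Fix $q\ge1$ and put
\begin{equation}\label{eq:Omega}
\Omega_\nu(x):=\int_{-q}^q\Bigl(\frac x2-p_s(x)\Bigr)ds,\qquad
\cL_\nu(x):=\ip x{\Omega_\nu(x)}\overset{\eqref{eq:prox}}=\int_{-q}^q\Bigl(F_s(x)-\frac{|x|^2}2\Bigr)ds .
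\end{equation}
We call $\cL_\nu$ the \emph{logarithmic scale}, because $\Omega_\nu(x)\to(\log W)x$ as $q\to\infty$ when $\nu(x)^2=\ip{Wx}x$. For $\nu=|\cdot|$ the integrand is odd in $s$, so $\cL_{|\cdot|}=0$. For a covariance matrix $\rho$ we write $\cL_\nu[\rho]:=\E\cL_\nu(x)$, where $x\sim\cN(0,\rho)$.

For a general norm, $\Omega_\nu$ is nonlinear. Its failure to be additive is nevertheless bounded independently of $\nu$, $n$ and $q$.

\begin{lemma}[almost additivity]\label{lem:add}
For every norm $\nu$ and all $x,y\in\R^n$,
\begin{equation}\label{eq:add}
|\Omega_\nu(x+y)-\Omega_\nu(x)-\Omega_\nu(y)|\le2\bigl(|x|+|y|+|x+y|\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The vector on the left is $\int_{-q}^qd_s\,ds$, where
\[
d_s:=p_s(x)+p_s(y)-p_s(x+y)=r_s(x+y)-r_s(x)-r_s(y).
\]
Put $a(s):=e^{s/2}\bigl[\nu(p_s(x))+\nu(p_s(y))+\nu(p_s(x+y))\bigr]$. The first expression for $d_s$ gives $\nu(d_s)\le e^{-s/2}a(s)$. The second and \eqref{eq:prox} give $\nu^*(d_s)\le e^{s/2}a(s)$. Using the dual norm at the smaller index, we obtain $|\ip{d_s}{d_{s'}}|\le e^{-|s-s'|/2}a(s)a(s')$. Since $\int_\R e^{-|s|/2}ds=4$,
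\[
\Bigl|\int_{-q}^qd_s\,ds\Bigr|^2\le\int_{-q}^q\!\int_{-q}^q e^{-|s-s'|/2}\,\frac{a(s)^2+a(s')^2}2\,ds\,ds'\le4\int_{-q}^q a(s)^2ds .
\]
By the last identity in \eqref{eq:prox}, $\int_{-q}^qe^s\nu(p_s(w))^2ds\le|w|^2$ for every $w$. Minkowski's inequality therefore bounds the $L^2$ norm of $a$ by $|x|+|y|+|x+y|$.
\end{proof}

The next lemma turns this nonlinear map into a matrix. The matrix is computed from a sum of independent Gaussian vectors, and it reproduces the logarithmic scale of each summand.

\begin{lemma}[one Jacobian measures every summand]\label{lem:jac}
Let $0\prec\rho\preceq\Gamma$. Let $z\sim\cN(0,\Gamma)$, let $s$ be independent of $z$ and uniform on $[-q,q]$, and put
\begin{equation}\label{eq:J}
J:=q\bigl(I-2\nabla p_s^\nu(z)\bigr).
\end{equation}
Then $J$ is almost surely symmetric with $\norm J_2\le q$, and
\begin{equation}\label{eq:jac}
\bigl|\E\tr(\rho J)-\cL_\nu[\rho]\bigr|\le6\sqrt{\tr\rho\,\tr\Gamma}.
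\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $0\preceq\nabla p_s\preceq I$. Write $z=x+y$ with independent $x\sim\cN(0,\rho)$ and $y\sim\cN(0,\Gamma-\rho)$. Integrating by parts in $x$, for fixed $y$ and $s$, gives
\[
\E\tr(\rho J)=\int_{-q}^q\E\tr\Bigl(\frac\rho2-\rho\nabla p_s(z)\Bigr)ds\overset{\eqref{eq:gauss}}=\E\ip x{\Omega_\nu(z)} .
\]
We have $\E\ip x{\Omega_\nu(x)}=\cL_\nu[\rho]$ by definition and $\E\ip x{\Omega_\nu(y)}=0$ by independence. By \eqref{eq:add}, the left side of \eqref{eq:jac} is thus at most $2\E\bigl[|x|(|x|+|y|+|z|)\bigr]$. Each of $x,y,z$ has second moment at most $\tr\Gamma$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

It remains to relate the logarithmic scale to singular values. We first show that stretching the unit ball lowers the expected envelope, provided that directions of larger variance are stretched more. The stretched ball need not contain the original one, so this is not a pointwise statement.

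\begin{lemma}[stretching]\label{lem:stretch}
Let $\rho=\diag(\rho_i)\succ0$ and $G=\diag(g_i)\succeq0$ satisfy $(g_i-g_j)(\rho_i-\rho_j)\ge0$ for all $i,j$. For every norm $\nu$, every $s\in\R$, and $x\sim\cN(0,\rho)$,
\begin{equation}\label{eq:stretch}
\E F_s^{\nu\circ e^{-G}}(x)\le\E F_s^\nu(x).
\end{equation}
\end{lemma}
\begin{proof}
For $\theta\in[0,1]$ let $\nu_\theta:=\nu\circ e^{-\theta G}$, so that $F_s^{\nu_\theta}(x)=\min_w\{|x-e^{\theta G}w|^2+e^s\nu(w)^2\}$. By Danskin's theorem, the derivative of this quantity in $\theta$ is $-2\ip{x-p}{Gp}$, where $p:=p_s^{\nu_\theta}(x)$. It is bounded in absolute value by $2\norm G_2|x|^2$, so it suffices to prove $\E\ip{x-p}{Gp}\ge0$.

Let $D:=\nabla p_s^{\nu_\theta}(x)$. This matrix is symmetric with $D^2\preceq D$, and $\E p=0$ because the proximal map is odd. Hence
\[
\E[x_ip_i]\overset{\eqref{eq:gauss}}=\rho_i\E D_{ii}\ge\rho_i\sum_j\E D_{ij}^2,\qquad
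\E[p_i^2]\overset{\eqref{eq:gauss}}\le\sum_j\rho_j\E D_{ij}^2 .
\]
Subtracting, multiplying by $g_i\ge0$ and summing gives
\[
\E\ip{x-p}{Gp}\ge\sum_{i,j}g_i(\rho_i-\rho_j)\E D_{ij}^2=\frac12\sum_{i,j}(g_i-g_j)(\rho_i-\rho_j)\E D_{ij}^2\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}[large singular values lower the scale]\label{lem:gap}
Let $\nu,\nu'$ be norms and let $T$ be an invertible matrix with $\nu'(Tx)\le\nu(x)$ for all $x$. Let $c,\Lambda\ge1$ satisfy $\Lambda^{-1}|\cdot|\le\nu'\le\Lambda|\cdot|$ and $e^q\ge4c^2\Lambda^2$. For a nondecreasing function $\phi:(0,\infty)\to(0,\infty)$, put
\[
\rho^{\rm in}:=\phi\bigl((T^\top T)^{1/2}\bigr),\qquad\rho^{\rm out}:=\phi\bigl((TT^\top)^{1/2}\bigr),\qquad\tau:=\tr\rho^{\rm in}=\tr\rho^{\rm out}.
\]
Then
\begin{equation}\label{eq:gap}
\cL_\nu[\rho^{\rm in}]-\cL_{\nu'}[\rho^{\rm out}]\ge(\log c-1)\,\tau-4q^2n\,\phi(c).
\end{equation}
\end{lemma}
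\begin{proof}
Compose the two norms with the orthogonal factors of a singular value decomposition of $T$. We may then assume that $T$ is positive and diagonal, so that $\rho^{\rm in}=\rho^{\rm out}=\phi(T)=:\rho$. Let $x\sim\cN(0,\rho)$.

\emph{Step 1: multiplying the norm by $c$.} Since $F_s^{c\nu'}=F^{\nu'}_{s+2\log c}$,
\[
\cL_{c\nu'}(x)-\cL_{\nu'}(x)=\int_q^{q+2\log c}F_s^{\nu'}(x)\,ds-\int_{-q}^{-q+2\log c}F_s^{\nu'}(x)\,ds .
\]
In the first integral, $F_s^{\nu'}(x)\ge\frac{e^s}{\Lambda^2+e^s}|x|^2\ge\frac34|x|^2$. In the second, $F_s^{\nu'}(x)\le e^s\Lambda^2|x|^2\le\frac14|x|^2$. Therefore
\begin{equation}\label{eq:shift}
\cL_{c\nu'}[\rho]\ge\cL_{\nu'}[\rho]+\tau\log c .
\end{equation}

\emph{Step 2: the singular values above $c$.} Write $T=cT_+T_-$, where $T_+:=\max\{T/c,I\}$ and $T_-:=\min\{T/c,I\}$ entrywise, and put $\hat\nu:=\nu\circ T_-^{-1}$. The hypothesis on $T$ says that $c\nu'\le\hat\nu\circ T_+^{-1}$. The diagonal entries of $\log T_+\succeq0$ and of $\rho$ are nondecreasing functions of those of $T$. Hence, for every $s$,
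\[
\E F_s^{c\nu'}(x)\le\E F_s^{\hat\nu\circ T_+^{-1}}(x)\overset{\eqref{eq:stretch}}\le\E F_s^{\hat\nu}(x).
\]

\emph{Step 3: the singular values below $c$.} Since $\norm{T_-}_2\le1$, substituting $T_-w$ for $w$ in \eqref{eq:env} gives $F_s^{\hat\nu}(T_-x)\le F_s^\nu(x)$. Convexity of $F_s^{\hat\nu}$ and $|\nabla F_s^{\hat\nu}(x)|\le2|x|$ give
\[
F_s^{\hat\nu}(x)\le F_s^{\hat\nu}(T_-x)+2|x|\,|x-T_-x| .
\]
The vector $x-T_-x$ involves only coordinates with $T_{ii}<c$, so $\E|x-T_-x|^2\le n\phi(c)$. Combining these facts with Step~2 and integrating over $s\in[-q,q]$ yields
\[
\cL_{c\nu'}[\rho]\le\cL_\nu[\rho]+4q\sqrt{\tau n\phi(c)}\le\cL_\nu[\rho]+\tau+4q^2n\phi(c).
\]
Together with \eqref{eq:shift}, this proves \eqref{eq:gap}.
\end{proof}

The function $\phi$ is allowed to be bounded. This matters when $T$ is the inverse of the unknown matrix: the algorithm will have to locate the small singular values of that matrix, but it will not have to tell them apart.

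\section{Linear systems}\label{sec:linear}

\begin{assumption}[norms and oracle]\label{as:lin}
Norms $\norm\cdot_X$ and $\norm\cdot_Y$ on $\R^n$ and numbers $0<\alpha\le\beta$ are known. The unknown matrix $A\in\R^{n\times n}$ satisfies
\[
\alpha\norm x_X\le\norm{Ax}_Y\le\beta\norm x_X\qquad(x\in\R^n),
\]
and $\chi:=\beta/\alpha$. A \emph{product} returns $Av$ or $A^\top v$ for a chosen vector $v$. Arithmetic is exact, and computations that do not involve $A$ are not counted.
\end{assumption}

We speak of a \emph{Euclidean target} if $\norm\cdot_Y=|\cdot|$. By John's theorem, we may change coordinates on both sides so that
\begin{equation}\label{eq:john}
n^{-1/2}|x|\le\norm x_X\le|x|,\qquad |y|\le\norm y_Y\le n^{1/2}|y| .
\end{equation}
A Euclidean target is left unchanged. For a failure probability $\delta\in(0,1)$, set
\begin{equation}\label{eq:param}
c:=e^{29},\qquad\gamma:=2c,\qquad q:=2\bigl\lceil100+\log(n/\delta)\bigr\rceil,\qquad N:=4q^5,\qquad\vartheta:=n4^{-q}.
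\end{equation}
Since $2^q\ge n/\delta$ and $2^q\ge q^{20}$, we have $\vartheta\le\delta q^{-20}$.

\subsection{The potential and the algorithm}

The state of the algorithm is a pair of invertible matrices $(S_1,S_2)$. It defines the preconditioned matrix and three norms,
\[
B:=S_2AS_1^{-1},\qquad\nu_0(x):=|x|,\qquad\nu_1(x):=\norm{S_1^{-1}x}_X,\qquad\nu_2(x):=\norm{S_2^{-1}x}_Y .
\]
We follow six matrices, each with a source and a target in $\{0,1,2\}$:
\begin{equation}\label{eq:six}
\frac B\beta:1\to2,\qquad\alpha B^{-1}:2\to1,\qquad\frac{S_i}{\sqrt n}:0\to i,\qquad\frac{S_i^{-1}}{\sqrt n}:i\to0\qquad(i=1,2).
\end{equation}
By Assumption~\ref{as:lin} and \eqref{eq:john}, each $T:i\to j$ in this list satisfies $\nu_j(Tx)\le\nu_i(x)$ in every state. The aim is to make all six bounded in the spectral norm. The first two control the condition number, and the other four keep $\nu_1,\nu_2$ within a polynomial factor of $|\cdot|$.

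Let $w(\sigma):=(\sigma/\gamma)^{2q}$. Put $\psi_T(w):=\log(1+w)$ for $T=\alpha B^{-1}$, and $\psi_T(w):=w$ for the other five matrices. With $\sigma_k(T)$ denoting singular values, define
\begin{equation}\label{eq:Phi}
\Phi:=\sum_T\Psi_T,\qquad\Psi_T:=\sum_{k=1}^n\psi_T\bigl(w(\sigma_k(T))\bigr),\qquad\phi_T(\sigma):=w(\sigma)\,\psi_T'\bigl(w(\sigma)\bigr).
\end{equation}
Each $\phi_T$ equals $w$ or $w/(1+w)$. It is positive and nondecreasing, and $\phi_T(c)\le4^{-q}$. Let $\rho_T^{\rm in},\rho_T^{\rm out},\tau_T$ be as in Lemma~\ref{lem:gap} with $\phi=\phi_T$, and put
\begin{equation}\label{eq:Gamma}
\Gamma_i:=4^{-q}I+\sum_{T\text{ with source }i}\rho_T^{\rm in}+\sum_{T\text{ with target }i}\rho_T^{\rm out}\qquad(i=1,2).
\end{equation}
The two sums contain four terms in total.

\begin{algo}[learning the coordinates]\label{alg:main}
Start from $S_1=S_2=I$ and repeat the following round $N$ times. Choose $i\in\{1,2\}$ uniformly. If $i=2$ and the target is Euclidean, do nothing. Otherwise draw $z\sim\cN(0,\Gamma_i)$ and an independent $s$ uniform on $[-q,q]$, and set
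\begin{equation}\label{eq:update}
J:=q\bigl(I-2\nabla p_s^{\nu_i}(z)\bigr),\qquad S_i\leftarrow\exp\Bigl(\frac J{2q^3}\Bigr)S_i .
\end{equation}
\end{algo}

The matrix $A$ enters only through the sample $z$. We first analyze exact samples and then approximate them by products.

\subsection{Expected decrease of the potential}

Call a state \emph{regular} if $\Phi\le4^q$. In a regular state, the five matrices in \eqref{eq:six} other than $\alpha B^{-1}$ have spectral norm at most $2\gamma$. With $\Lambda:=2\gamma n$, it follows from \eqref{eq:john} that
\begin{equation}\label{eq:regular}
\norm B_2\le2\gamma\beta,\qquad\Lambda^{-1}|\cdot|\le\nu_i\le\Lambda|\cdot|\quad(i=0,1,2),\qquad\norm{\alpha B^{-1}}_2\le\Lambda^2 .
\end{equation}
The last bound uses $\nu_1(\alpha B^{-1}y)\le\nu_2(y)$. Moreover $\log(4c^2\Lambda^2)\le121+2\log n\le q$, so Lemma~\ref{lem:gap} applies to all six matrices.

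We also use Araki's inequality \cite{Araki}. For positive definite $V,W$, an exponent $q\ge1$, and a continuous nondecreasing $\psi:[0,\infty)\to\R$ such that $\psi(0)=0$ and $t\mapsto\psi(e^t)$ is convex,
\begin{equation}\label{eq:araki}
\tr\psi\bigl((W^{1/2}VW^{1/2})^q\bigr)\le\tr\psi\bigl(W^{q/2}V^qW^{q/2}\bigr).
\end{equation}
Both choices of $\psi_T$ satisfy these conditions.

\begin{lemma}[one round]\label{lem:drift}
Let Assumption~\ref{as:lin} hold. If a round of Algorithm~\ref{alg:main} starts in a regular state, the new potential $\Phi^+$ satisfies
\begin{equation}\label{eq:drift}
\E\Phi^+\le\Bigl(1-\frac1{2q^4}\Bigr)\Phi+13\vartheta .
\end{equation}
\end{lemma}
\begin{proof}
Put $h:=q^{-2}$.

\emph{Step 1: one matrix.} Suppose that side $i$ is updated. A matrix $T$ with source $i$ becomes $T\exp(-J/(2q^3))$. Apply \eqref{eq:araki} with $V=T^\top T/\gamma^2$ and $W=\exp(-J/q^3)$, so that $W^q=e^{-hJ}$. The matrices $W^{q/2}V^qW^{q/2}$ and $V^{q/2}W^qV^{q/2}$ have the same eigenvalues. Since $\tr\psi_T$ is concave, its linearization at $V^q$ gives
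\[
\Psi_T^+\le\tr\psi_T\bigl(V^{q/2}e^{-hJ}V^{q/2}\bigr)\le\Psi_T+\tr\bigl(\rho_T^{\rm in}(e^{-hJ}-I)\bigr).
\]
If $T$ has target $i$, the same argument with $TT^\top$ gives $\Psi_T^+\le\Psi_T+\tr(\rho_T^{\rm out}(e^{hJ}-I))$. The other matrices do not change. Finally, $\norm J_2\le q$ implies
\[
e^{\pm hJ}-I\preceq\pm hJ+h^2J^2\preceq\pm hJ+hI .
\]

\emph{Step 2: one side.} Apply Lemma~\ref{lem:jac} to each of the four covariances in the sums of \eqref{eq:Gamma}. Their traces add up to at most $\tr\Gamma_i$, so the four errors in \eqref{eq:jac} add up to at most $12\tr\Gamma_i$. Thus
\[
\E[\Phi^+\mid i]-\Phi\le h\Bigl(\sum_{T\text{ with target }i}\cL_{\nu_i}[\rho_T^{\rm out}]-\sum_{T\text{ with source }i}\cL_{\nu_i}[\rho_T^{\rm in}]+13\tr\Gamma_i\Bigr).
\]
This also holds for a skipped round, because then the left side is zero, $\nu_2=|\cdot|$, and $\cL_{\nu_2}=0$.

\emph{Step 3: both sides.} Average over $i$. Since $\cL_{\nu_0}=0$, the scale terms can be grouped by matrices. With $\tau:=\sum_T\tau_T$, we have $\tr\Gamma_1+\tr\Gamma_2\le2\tau+2\vartheta$, and therefore
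\begin{align*}
\E\Phi^+-\Phi&\ \le\ \frac h2\Bigl(\sum_{T:i\to j}\bigl(\cL_{\nu_j}[\rho_T^{\rm out}]-\cL_{\nu_i}[\rho_T^{\rm in}]\bigr)+26\tau+26\vartheta\Bigr)\\
&\overset{\eqref{eq:gap}}\le\frac h2\bigl(-28\tau+24q^2\vartheta+26\tau+26\vartheta\bigr)\ \le\ -h\tau+13\vartheta .
\end{align*}

\emph{Step 4: comparison of $\tau$ and $\Phi$.} For five of the matrices, $\Psi_T=\tau_T$. For $T=\alpha B^{-1}$, use
\[
\log(1+w)\le\bigl(1+\log(1+w)\bigr)\frac w{1+w},
\]
which is equivalent to $\log(1+w)\le w$. By \eqref{eq:regular}, the relevant values of $w$ are at most $\Lambda^{4q}$. Since $2\log\Lambda\le q-1$, they satisfy $1+\log(1+w)\le2+4q\log\Lambda\le2q^2$. Hence $\Phi\le2q^2\tau$, and \eqref{eq:drift} follows.
\end{proof}

\subsection{Drawing the sample from products}

\begin{lemma}[sampling]\label{lem:sample}
Let Assumption~\ref{as:lin} hold with $\chi\le n$. There is a procedure that uses $O(\chi q^2)$ products and returns a random vector with a density. In a regular state, the law of this vector is within total variation distance $\vartheta$ of $\cN(0,\Gamma_i)$. This remains true if each product is returned only up to a positive tolerance chosen by the procedure.
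\end{lemma}
\begin{proof}
An exact sample is $a+2^{-q}\xi_0$, where $a=\sum\rho^{1/2}\xi_\rho$ is summed over the four covariances in \eqref{eq:Gamma}, and the vectors $\xi_0,\xi_\rho$ are independent standard Gaussians. Two of the four terms do not involve $A$. Let $G:=B^\top B$ if $i=1$ and $G:=BB^\top$ if $i=2$. The third term is $(G/(\gamma\beta)^2)^{q/2}\xi$, which costs $q$ products. The fourth is $g(G^{1/2})\xi$, where
\[
g(\sigma):=\bigl(1+(\sigma/\lambda)^{2q}\bigr)^{-1/2},\qquad\lambda:=\alpha/\gamma .
\]

\emph{Polynomial approximation.} Consider complex $\sigma$ with $|\operatorname{Im}\sigma|\le\lambda/(4q)$. If $|\sigma|\le\lambda/2$, then $|\sigma/\lambda|^{2q}\le1/4$. Otherwise $\sigma$ makes an angle of at most $\pi/(4q)$ with the real axis, so $(\sigma/\lambda)^{2q}$ has nonnegative real part. Hence $g$ is analytic and bounded by $2$ on this strip.

Let $R:=2\gamma\beta$. The strip contains the Bernstein ellipse of $[-R,R]$ with parameter
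\[
\varrho:=1+\frac\lambda{4qR}=1+\frac1{8\gamma^2q\chi}.
\]
By Bernstein's theorem \cite[Theorem~8.2]{Trefethen}, the Chebyshev truncation of $g$ of degree $d$ has error at most $4\varrho^{-d}/(\varrho-1)$ on $[-R,R]$. Since $\log\chi\le q$, some $d=O(\chi q^2)$ makes this error at most $8^{-q}$. The truncation is even, so it defines a polynomial in $G$, which is applied with at most $d$ products.

\emph{Total variation.} Let $\tilde a$ be the resulting approximation of $a$, and return $\tilde a+2^{-q}\xi_0$. In a regular state $\norm B_2\le R$, so $\E|\tilde a-a|\le\sqrt n\,8^{-q}$. In such a state Horner's rule amplifies errors in the products by at most a known factor. Tolerances can therefore be chosen so that $\E|\tilde a-a|\le2\sqrt n\,8^{-q}$ also with inexact products. The distance between $\cN(a,4^{-q}I)$ and $\cN(\tilde a,4^{-q}I)$ is at most $2^{q-1}|\tilde a-a|$. Averaging gives the bound $\sqrt n\,4^{-q}\le\vartheta$.
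\end{proof}

\subsection{The preconditioner and the solver}

\begin{theorem}[preconditioning between arbitrary norms]\label{thm:main}
Let Assumption~\ref{as:lin} hold, let $\delta\in(0,1)$, and let $\gamma=2e^{29}$. There is a randomized algorithm that uses $O(\chi\log^7(en/\delta))$ products and returns invertible matrices $S_1,S_2$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\frac\alpha\gamma|S_1x|\le|S_2Ax|\le\gamma\beta|S_1x|,\qquad\frac{\norm y_Y}{\gamma n}\le|S_2y|\le\gamma n\norm y_Y\qquad(x,y\in\R^n).
\end{equation}
For a Euclidean target, $S_2=I$ and only products with $A^\top A$ are needed. The same conclusions hold if each product is returned only up to a positive tolerance chosen by the algorithm.
\end{theorem}
\begin{proof}
Work in the coordinates \eqref{eq:john}; the changes of coordinates are absorbed into $S_1,S_2$ at the end. If $\chi>n$, compute $A^\top A$ column by column and take $S_1=(A^\top A)^{1/2}/\alpha$ and $S_2=I$. Since $A^\top A\succeq(\alpha/n)^2I$, sufficiently accurate products also suffice here.

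Now let $\chi\le n$, and consider Algorithm~\ref{alg:main} with exact samples. Write $\Phi_k$ for the potential after $k$ rounds.

\emph{The initial state.} By \eqref{eq:john}, $\norm A_2\le\beta$ and $\norm{\alpha A^{-1}}_2\le n$. Hence
\[
\Phi_0\le5n+n\log(1+n^{2q})\le3q^2n ,
\]
and the initial state is regular.

\emph{The states stay regular.} Let $k_\star$ be the first index of a state that is not regular. Lemma~\ref{lem:drift} gives $\E\Phi_{\min\{N,k_\star\}}\le\Phi_0+13N\vartheta$. By Markov's inequality,
\[
\Pr(k_\star\le N)\le4^{-q}(\Phi_0+13N\vartheta)\le55q^5\vartheta .
\]

\emph{The potential becomes small.} Put $u_k:=\E[\Phi_k\mathbf 1_{\{k_\star>k\}}]$. Lemma~\ref{lem:drift} gives $u_{k+1}\le(1-\frac1{2q^4})u_k+13\vartheta$, so
\[
u_N\le e^{-2q}\Phi_0+26q^4\vartheta\le29q^4\vartheta .
\]
Thus the event that $k_\star>N$ and $\Phi_N>1/2$ has probability at most $58q^4\vartheta$.

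\emph{Approximate samples.} The actual algorithm draws its samples by Lemma~\ref{lem:sample}, at a total cost of $O(N\chi q^2)=O(\chi q^7)$ products. Couple it with the exact algorithm round by round. While the two states agree and are regular, a round separates them with probability at most $\vartheta$. The actual final state therefore has $\Phi_N\le1/2$, except with probability at most
\[
(55q^5+58q^4+4q^5)\vartheta\le117q^5\,\delta q^{-20}\le\delta .
\]

If $\Phi_N\le1/2$, then $w(\sigma)\le1$ for every singular value of every matrix in \eqref{eq:six}. All six matrices then have spectral norm at most $\gamma$, and with \eqref{eq:john} this gives \eqref{eq:main}.
\end{proof}

\begin{corollary}[solving the system]\label{cor:solve}
Let Assumption~\ref{as:lin} hold, and let $b\in\R^n$ and $\varepsilon,\delta\in(0,1)$. A randomized algorithm finds $x$ with $\norm{Ax-b}_Y\le\varepsilon\norm b_Y$, with probability at least $1-\delta$, using
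\[
O\Bigl(\chi\Bigl[\log^7\frac{en}\delta+\log\frac1\varepsilon\Bigr]\Bigr)\quad\text{products}.
\]
\end{corollary}
\begin{proof}
On the event \eqref{eq:main}, $B$ has Euclidean condition number at most $\gamma^2\chi$. Apply conjugate gradients, started at zero, to the normal equations of $B\hat x=S_2b$. After $k$ iterations, which cost $O(k)$ products, the residual is at most $2e^{-k/(\gamma^2\chi)}|S_2b|$. For $x=S_1^{-1}\hat x$, \eqref{eq:main} gives
\[
\norm{Ax-b}_Y\le2(\gamma n)^2e^{-k/(\gamma^2\chi)}\norm b_Y .
\]
It suffices to take $k=O(\chi\log(en/\varepsilon))$.
\end{proof}

\section{Strongly convex objectives}\label{sec:opt}

We return to \eqref{eq:problem}. A Hessian $H$ that satisfies its bounds gives the matrix $A=H^{1/2}$, with a Euclidean target, $\alpha=\sqrt\mu$ and $\beta=\sqrt L$. Theorem~\ref{thm:main} then needs only products with $H$. From $O(\sqrt\kappa\log^7(en/\delta))$ of them it produces $W:=S_1^\top S_1$ such that, with probability at least $1-\delta$,
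\begin{equation}\label{eq:W}
\gamma^{-2}\mu\,W\preceq H\preceq\gamma^2L\,W .
\end{equation}

\subsection{Randomized methods accelerate in every norm}

\begin{assumption}[strong convexity and a Lipschitz Hessian]\label{as:opt}
The set $C\subseteq\R^n$ is closed and convex with nonempty interior, and $x_0\in C$. The function $f$ is twice continuously differentiable near $C$. For known $0<\mu\le L$ and $M\ge0$, all $x,y\in C$ and all $h\in\R^n$,
\[
\mu\norm h^2\le\ip{\nabla^2f(x)h}h\le L\norm h^2,\qquad
\norm{(\nabla^2f(x)-\nabla^2f(y))h}_*\le M\norm{x-y}\,\norm h .
\]
A positive bound $U_0\ge f(x_0)-\fs$ is known, where $\fs:=\min_Cf$. Only gradient calls are counted.
\end{assumption}

If $C$ has empty interior, one works in its affine hull. Quadratics are the case $M=0$. Put
\begin{equation}\label{eq:P}
P:=1+23M\sqrt{U_0/\mu^3}.
\end{equation}

We use the following form of Euclidean acceleration \cite[Algorithm~1]{Tseng}. Let $f$ be convex with an $L'$-Lipschitz gradient on a closed convex set $Q$, and let $\hat u$ minimize $f$ on $Q$. Starting at $u_0\in Q$, $k$ gradient calls at points of $Q$ give $u_k\in Q$ with $f(u_k)-f(\hat u)\le2L'|u_0-\hat u|^2/(k+1)^2$. If $f$ is also $\mu'$-strongly convex on $Q$, then $\lceil3\sqrt{L'/\mu'}\,\rceil$ calls halve the gap over $Q$.

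\begin{theorem}[accelerated gradient complexity]\label{thm:opt}
Let Assumption~\ref{as:opt} hold for an arbitrary norm, and let $\varepsilon,\delta\in(0,1)$. A randomized method finds $x\in C$ with $f(x)-\fs\le\varepsilon U_0$, with probability at least $1-\delta$, using
\begin{equation}\label{eq:opt}
O\Bigl(\sqrt\kappa\,\Bigl[P\log^7\frac{enP}\delta+\log\frac1\varepsilon\Bigr]\Bigr)
\end{equation}
gradient calls, all at points of $C$. If $M=0$, then $P=1$, the method does not use $U_0$, and the guarantee holds with $U_0=f(x_0)-\fs$.
\end{theorem}
\begin{proof}
Let $r:=\mu/(4M)$, with $r=\infty$ if $M=0$, and let $\xs$ be the minimizer. The method runs in phases. A phase starts from $x\in C$ and a number $U\ge f(x)-\fs$, initially $x_0$ and $U_0$. Put $Q:=\{u\in C:\norm{u-x}\le r\}$.

\emph{Step 1: a preconditioner on $Q$.} Choose $\bar x$ in the interior of $Q$ and let $H:=\nabla^2f(\bar x)$. For every $v$ and all small $t>0$, the point $\bar x+tv$ is feasible and
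\[
\Bigl\lVert\frac{\nabla f(\bar x+tv)-\nabla f(\bar x)}t-Hv\Bigr\rVert_*\le\frac{Mt}2\norm v^2 .
\]
Once $\nabla f(\bar x)$ is known, one gradient call thus gives a product with $H$ to any chosen tolerance. Apply Theorem~\ref{thm:main} with failure probability $\delta/P$ to obtain \eqref{eq:W}.

Every $u\in Q$ has $M\norm{u-\bar x}\le\mu/2$, so $\frac12H\preceq\nabla^2f(u)\preceq\frac32H$. In the Euclidean norm defined by $W$, the condition number of $f$ on $Q$ is therefore at most $3\gamma^4\kappa$. Each halving of the gap over $Q$ now costs $O(\sqrt\kappa)$ calls.

\emph{Step 2: the last phase.} Strong convexity gives $\norm{x-\xs}\le R:=\sqrt{2U/\mu}$. If $R\le r$, then $\xs\in Q$. Perform $\lceil\log_2(1/\varepsilon)\rceil$ halvings and stop. For $M=0$ this is the only phase.

\emph{Step 3: the other phases.} If $R>r$, put $\theta:=r/R$. As in the segment comparison of \cite{RQ}, the point $x+\theta(\xs-x)$ lies in $Q$ and has gap at most $(1-\theta)U$. One halving therefore gives a point with gap at most $U^+:=(1-\theta/2)U$, from which the next phase starts. Its distance bound is
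\[
R^+=R\sqrt{1-\theta/2}\le R-\frac r4 .
\]
There are at most $4\sqrt{2U_0/\mu}/r\le P-1$ such phases. A union bound over all phases completes the proof.
\end{proof}

Unlike BroxGD, this method uses projections, in the learned Euclidean norms. They require no gradient calls, but we make no claim about their cost.

\subsection{Deterministic methods cannot accelerate in every norm}

A deterministic method chooses each query, and its output, as a function of the earlier values and gradients of $f$. It knows the norm, $\mu$ and $L$.

\begin{proposition}[a hard norm of polynomial dimension]\label{prop:det}
For $\kappa\ge80$ and an integer $K\ge1$, there are a norm on $\R^n$ with $n=O(K^7\kappa^2\log(K\kappa))$ and constants $\mu,L$ with $L/\mu=\kappa$ that have the following property. For every deterministic method making $K$ calls, some quadratic $f$ satisfies \eqref{eq:problem} with $C=\R^n$ and $f(0)-\fs=\frac12$, while the output $\hat x$ obeys
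\[
f(\hat x)-\fs\ge\Bigl(1-\frac{40}\kappa\Bigr)^{2K}\bigl(f(0)-\fs\bigr).
\]
\end{proposition}
\begin{proof}
Put $t:=\kappa/40$, $\omega:=1-1/t$, $m:=K+1$, $b:=\lceil512m^3t\rceil$ and $\zeta:=4\sqrt{m/b}$. Then $1/b\le\zeta$ and $4m\zeta\le(2t)^{-1/2}$.

\emph{Step 1: a chain.} For $a\in\R^m$, let
\[
\mathsf d(a):=\Bigl(\sum_{i=2}^m(a_i-\omega a_{i-1})^2\Bigr)^{1/2}\le2|a|,\qquad\mathsf Q(a):=a_1^2+t\,\mathsf d(a)^2 .
\]
We have $a_k=\omega^{k-1}a_1+\sum_{i=2}^k\omega^{k-i}(a_i-\omega a_{i-1})$ and $(1-\omega^2)^{-1}\le t$. The Cauchy--Schwarz inequality gives $a_k^2\le\mathsf Q(a)$. Young's convolution inequality gives $|a|\le\sqrt t\,|a_1|+t\,\mathsf d(a)$. Thus
\begin{equation}\label{eq:chain}
a_k^2\le\mathsf Q(a)\quad(1\le k\le m),\qquad|a|^2\le2t\,\mathsf Q(a).
\end{equation}

\emph{Step 2: the norm.} Take the $b$-ary tree of depth $m$. Assign to its non-root nodes unit vectors whose pairwise inner products are at most $1/b$ in absolute value. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with positive probability in dimension $n=\lceil8b^2m\log b\rceil$. For a branch $\pi$ with vectors $v_1^\pi,\dots,v_m^\pi$, put $a^\pi(h):=(\ip{v_i^\pi}h)_{i\le m}$. Define
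\[
\norm h^2:=|h|^2+t\max_\pi\mathsf d\bigl(a^\pi(h)\bigr)^2 .
\]

\emph{Step 3: the quadratics.} Let $u_1,\dots,u_m$ be orthonormal, with $|u_i-v_i^{\pi_0}|\le\zeta$ for all $i$ along some branch $\pi_0$. For $h\in\R^n$ write $a_i:=\ip{u_i}h$ and $h_\perp:=h-\sum_ia_iu_i$. Define $H$ and $f$ by
\[
\ip{Hh}h:=\mathsf Q(a)+|h_\perp|^2,\qquad f(x):=\tfrac12\ip{Hx}x-\ip{u_1}x .
\]
By \eqref{eq:chain}, $|h|^2\le2t\ip{Hh}h$.

Let $\pi$ be a branch that shares exactly its first $k\ge0$ non-root nodes with $\pi_0$, and put
\[
\tilde a:=\bigl(a_1,\dots,a_k,\ip{v_{k+1}^\pi}{h_\perp},\dots,\ip{v_m^\pi}{h_\perp}\bigr).
\]
For $i>k$ and all $j$ we have $|\ip{v_i^\pi}{u_j}|\le2\zeta$. Every entry of $a^\pi(h)-\tilde a$ is therefore at most $2\zeta\sqrt m\,|h|$ in absolute value, and
\begin{equation}\label{eq:perturb}
\bigl|\mathsf d(a^\pi(h))-\mathsf d(\tilde a)\bigr|\le4m\zeta|h|\le\frac{|h|}{\sqrt{2t}}\le\ip{Hh}h^{1/2}.
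\end{equation}
The Gram matrix of the vectors on a branch has spectral norm at most $2$. Also $\mathsf d(a_1,\dots,a_k,0,\dots,0)^2\le2\mathsf Q(a)$ by \eqref{eq:chain}. Hence
\[
\mathsf d(\tilde a)\le\sqrt{2\mathsf Q(a)}+\sqrt8\,|h_\perp|\le\sqrt{10}\,\ip{Hh}h^{1/2}.
\]
With \eqref{eq:perturb}, this gives $\mathsf d(a^\pi(h))^2\le18\ip{Hh}h$ for every $\pi$, and so $\norm h^2\le20t\ip{Hh}h$.

For $\pi=\pi_0$ we have $\tilde a=a$, and \eqref{eq:perturb} gives
\[
\ip{Hh}h\le|h|^2+t\,\mathsf d(a)^2\le2|h|^2+2t\,\mathsf d(a^{\pi_0}(h))^2\le2\norm h^2 .
\]
Thus \eqref{eq:problem} holds with $\mu=1/(20t)$ and $L=2$.

\emph{Step 4: the resisting oracle.} Let $x_1,\dots,x_K$ be the queries and $x_m:=\hat x$. When $x_k$ is chosen, let $\Pi$ be the orthogonal projection onto the span of $x_1,\dots,x_k,u_1,\dots,u_{k-1}$. It has rank at most $2m$. The $b$ children of the current node, initially the root, have a Gram matrix of spectral norm at most $2$. Their vectors thus satisfy $\sum_v|\Pi v|^2\le4m$, and one of them has $|\Pi v|\le\zeta/2$. Move to this child and put $u_k:=(v-\Pi v)/|v-\Pi v|$. Then $|u_k-v|\le2|\Pi v|\le\zeta$.

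By construction $\ip{u_i}{x_k}=0$ for all $i\ge k$. Since $\mathsf Q$ couples only consecutive coordinates, $f(x_k)$ and $\nabla f(x_k)$ are determined by $x_k$ and $u_1,\dots,u_k$. The oracle can therefore answer consistently with the final function.

The minimizer is $\xs=\sum_i\omega^{i-1}u_i$, and $f(0)-\fs=1/2$. Since $\ip{u_m}{\hat x}=0$,
\[
f(\hat x)-\fs=\tfrac12\ip{H(\hat x-\xs)}{\hat x-\xs}\overset{\eqref{eq:chain}}\ge\tfrac12\ip{u_m}{\hat x-\xs}^2=\tfrac12\omega^{2K}.\qedhere
\]
\end{proof}

For large $\kappa$, let $K$ be the largest integer below $\kappa/160$. Then $(1-40/\kappa)^{2K}>1/2$ and $\log n=O(\log\kappa)$. In this norm, halving the gap of a quadratic takes $\Omega(\kappa)$ calls deterministically, which is the order attained by BroxGD. By Theorem~\ref{thm:opt}, a randomized method does it with $O(\sqrt\kappa\log^7\kappa)$ calls and failure probability $1/\kappa$.

\section{Conclusions}\label{sec:concl}

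For randomized methods, a known condition bound between any two norms is as useful for solving a linear system as a Euclidean one, up to a polylogarithmic factor in the dimension. In particular, strongly convex quadratics have the accelerated gradient complexity in every norm, up to the same kind of factor. Deterministic methods cannot achieve this in every norm. The upper bounds rest on two facts: a contraction between norms lowers the logarithmic scale along its large singular directions, and one Jacobian at a Gaussian point measures that scale.

These are statements about oracle calls. We have not optimized the constant $\gamma$ or the seventh power of the logarithm, and the algorithm works with dense $n\times n$ matrices. We do not know how much of the dependence on the dimension is necessary. Nor do we know for which norms a randomized method can remove the dependence on $M$ from \eqref{eq:opt}; the $\ell_\infty$ norm is a natural first case.

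\end{document}
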